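\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand\bv{\bm{v}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cK{\mathcal{K}}
\newcommand\cT{\mathcal{T}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\R{\mathbb{R}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\umin{\underline{u}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Substructuring with a small coarse space]
{Iterative substructuring with a small coarse space: existence of coefficient-adapted subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note, we study linear finite elements for scalar diffusion problems in two and three dimensions.
The coefficient is an arbitrary positive piecewise constant function on a quasi-uniform mesh, and the finite element mesh is a sufficiently fine fixed refinement of that mesh, such as its barycentric subdivision.
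For every such coefficient and every $2 \leq r \leq n$, we prove that the $n$ elements can be divided into $O(n/r)$ nonoverlapping, possibly disconnected subdomains of $O(r)$ elements so that the block diagonal preconditioner for the Schur complement, with a coarse space of dimension $O(n/r)$, gives the condition number $O((1+\ln r)^2)$.
With a sparse coarse basis, the bound is $O((1+\ln r)^5)$.
No constant depends on the coefficient.
The subdomains come from a minimization problem, for which we do not give a fast algorithm.
\end{abstract}

\maketitle

In~\cite{LPP:2020}, C.-O.~Lee, E.-H.~Park, and J.~Park repaired the analysis of the dual substructuring method of~\cite{LP:2017}.
They showed that a strengthened Cauchy--Schwarz inequality fails as the number of subdomains grows, and they replaced it by a coarse interpolation and a Poincar\'{e}-type inequality on each subdomain; see also~\cite{Park:2025}.
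Tools of the same kind lie behind the classical estimate
\begin{equation}\label{Classical}
\kappa \lesssim \left( 1 + \ln \frac{H}{h} \right)^2
\end{equation}
for substructuring methods with $O(1)$ coarse unknowns per subdomain~\cite{BPS:1986,DSW:1994,KWD:2002,MT:2001,TW:2005}.
These tools require a coefficient that is constant, or at least has a favorable structure~\cite{PS:2013}, in each subdomain.

For general coefficients, adaptive coarse spaces~\cite{GE:2010,MS:2007,SDHNPS:2014} control the condition number, but their dimension may be comparable to the number of interface nodes.
If the partition is refined along material boundaries~\cite{BMN:2019}, the coarse problem grows with the number of material components.
The recent method of~\cite{LMWX:2026} attains~\eqref{Classical} for unresolved two-valued coefficients in two dimensions, but it solves Neumann problems on unions of cells whose size is not bounded.
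Partitioning according to the matrix entries was proposed in~\cite{VSS:2014}.
Graph Laplacian solvers~\cite{ST:2014} are insensitive to the coefficient, but they are not substructuring methods.
To our knowledge, no published result for general coefficients in three dimensions gives~\eqref{Classical} while keeping both the subdomain problems and the coarse problem at their classical sizes.

We prove that this is always possible when the subdomains may depend on the coefficient, provided that the mesh is quasi-uniform and resolves the coefficient in the sense of~\eqref{Resolve} below.
Here $(H/h)^d$ stands for the number of elements per subdomain.
The subdomains need not be connected or have diameter $H$.
The main result, Theorem~\ref{Thm:Main}, gives~\eqref{Classical} with a coarse space of eigenvectors, and the exponent $5$ in place of $2$ with a sparse coarse basis.
Proposition~\ref{Prop:Dual} is a counterpart for a dual operator on simply connected planar domains.

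Let $\Omega \subset \R^d$, $d = 2,3$, be a bounded polygonal or polyhedral Lipschitz domain.
Let $\cT_0$ be a conforming mesh of closed simplices, and let $\cT_h$ be a conforming refinement of $\cT_0$ with $n$ elements.
Both meshes are shape regular, and all their elements have diameters comparable to $h$.
The coefficient $\rho > 0$ is constant on each element of $\cT_0$ and otherwise arbitrary.
Writing $\varphi_x$ for the nodal basis functions of $\cT_0$, we assume that
\begin{equation}\label{Resolve}
\text{for each } T \in \cT_h \text{ there is a vertex } \pi(T) \text{ of } \cT_0 \text{ with } \varphi_{\pi(T)} > 0 \text{ on } T.
\end{equation}
This holds for the barycentric subdivision of $\cT_0$.
It also holds when every $\varphi_x$ varies by less than $1/(d+1)$ on each $T$, and hence after a fixed number of uniform refinements.
Let $X_h \subset H_0^1(\Omega)$ be the $\mathbb{P}_1$ space on $\cT_h$, and let $a(v,w) = \int_\Omega \rho \nabla v \cdot \nabla w \,dx$.
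We fix an integer $r$ with $2 \leq r \leq n$, which plays the role of $(H/h)^d$, and set
\begin{equation*}
L = 1 + \ln r.
\end{equation*}
The constants in $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $d$ and on the shape regularity and quasi-uniformity constants.
In particular, they are independent of $\rho$, $n$, and $r$.

Consider a partition of the elements of $\cT_h$ into closed subdomains $\Omega_1, \dots, \Omega_N$.
Let $\Gamma$ be the set of nodes off $\partial\Omega$ that belong to at least two subdomains.
We divide $\Gamma$ into \emph{classes} $\cC$ of nodes that belong to the same set of subdomains.
For a partition into cubes, these are the faces, edges, and vertices.
For $\bv \in \R^\Gamma$, let $\bv_{\cC}$ agree with $\bv$ on $\cC$ and vanish elsewhere.
The Schur complement $S$ and its block diagonal part $D$ are given by
\begin{equation*}
\bv^T S \bv = \min \{ a(v,v) : v \in X_h,\ v|_\Gamma = \bv \}, \qquad
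\bv^T D \bv = \sum_{\cC} \bv_{\cC}^T S \bv_{\cC}.
\end{equation*}
If the rows of $R_0$ form a basis of a coarse space $Z \subset \R^\Gamma$, the substructuring preconditioner is $M_Z^{-1} = D^{-1} + R_0^T (R_0 S R_0^T)^{-1} R_0$.
Thus $M_Z^{-1} S$ is the sum of $D^{-1} S$ and the $S$-orthogonal projection onto $Z$.
By~\cite[Lemma~2.5]{TW:2005},
\begin{equation}\label{Additive}
\bv^T M_Z \bv = \min_{\bv_0 \in Z} \left( \bv_0^T S \bv_0 + (\bv - \bv_0)^T D (\bv - \bv_0) \right).
\end{equation}

We first recall why the usual partition cannot work.
The mechanism is well known; see~\cite{GE:2010}.

\begin{proposition}\label{Prop:Fixed}
Let $\Omega = (0,1)^d$, let $\cT_0$ subdivide a grid of cubes of side $h$, and let the subdomains be cubes of side $H$, where $H/h \geq 3$ and $1/H \geq 3$ are integers.
There are a number $k \gtrsim N (H/h)^{d-1}$ and coefficients with values $1$ and $\alpha$ such that
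\begin{equation*}
\lim_{\alpha \to \infty} \ \inf_{\dim Z < k} \kappa(M_Z^{-1} S) = \infty.
\end{equation*}
\end{proposition}
\begin{proof}
In each row of subdomains parallel to the $x_1$-axis, select those in even positions, omitting the last one of the row.
In each selected subdomain, place $\gtrsim (H/h)^{d-1}$ disjoint closed bars of grid cubes that join the two faces normal to the $x_1$-axis and touch no other face.
Let $k$ be the number of bars, and set $\rho = \alpha$ on them and $\rho = 1$ elsewhere.
Let $v \in X_h$ equal $c_i$ on the $i$th bar and vanish at all other nodes.
Then $\bv^T S \bv \leq a(v,v)$, which does not depend on $\alpha$.
The two ends of a bar lie in different classes, so that $\bv^T D \bv \geq \alpha h^{d-1} H^{-1} \sum_i c_i^2$.
Hence the $k$th smallest eigenvalue of $D^{-1} S$ tends to zero.
This eigenvalue bounds $\lambda_{\min}(M_Z^{-1} S)$ from above when $\dim Z < k$, whereas $\lambda_{\max}(M_Z^{-1} S) \geq 1$.
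\end{proof}

We now set up the minimization problem that determines the subdomains.
Its unknown is a partition of unity in which at most two functions are nonzero at any point.
Each subdomain will be the region where one function dominates.
Energy-minimizing partitions of unity with prescribed supports are familiar from multigrid methods~\cite{WCS:2000}, but here the supports are unknown as well.
The use of the energy density of a map as the weight in an eigenvalue problem is suggested by the theory of harmonic maps; see~\cite{KS:2024}.

Let $V$ be the set of vertices of $\cT_0$, which we call \emph{sites}, and let $V_\partial = V \cap \partial\Omega$.
Note that $|V| \simeq n$.
For $K \in \cT_0$, put $\rho_K = h^{d-2} \rho|_K$.
For a scalar- or vector-valued function $u$ on $V$, we write
\begin{equation*}
[u]_K^2 = \sum_{\{x,y\} \subset K \cap V} |u(x) - u(y)|^2, \quad
\| u \|_K = \max_{K \cap V} |u|, \quad
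E(u) = \sum_{K \in \cT_0} \rho_K [u]_K^2 .
\end{equation*}
Let $\Sigma_k$ be the set of probability vectors, indexed by a countable set of \emph{labels}, that have at most $k$ nonzero entries.
For vectors indexed by labels, $|\cdot|$ denotes the $\ell^1$-norm.
Every map $f \colon V \setminus V_\partial \to \Sigma_k$ is extended by zero to $V_\partial$, and we set
\begin{equation*}
V_i(f) = \{ x : f_i(x) > 0 \}, \quad
I_K(f) = \{ i : V_i(f) \cap K \neq \varnothing \}, \quad
W_K(f) = \rho_K [f]_K^2 .
\end{equation*}
We always have $W_K(f) \leq 24 \rho_K$.
A map $f \colon V \setminus V_\partial \to \Sigma_2$ is \emph{admissible} if $|V_i(f)| \leq r$ for all $i$.
In that case $|I_K(f)| \leq 8$, and we define
\begin{equation}\label{Functional}
J(f) = \sum_{K \in \cT_0} \omega_K(f) W_K(f), \qquad
\omega_K(f) = 1 + \frac{1}{L} \sum_{i \in I_K(f)} \ln |V_i(f)| \in [1,9].
\end{equation}
At most $2|V|$ labels are ever needed, and supports can only shrink in a limit.
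Thus $J$ is lower semicontinuous on a nonempty compact set and attains its minimum.
A \emph{minimizer} always means a minimizer of $J$ among the admissible maps.

To keep all logarithms independent of $n$, we use a grid of cubes of side $rh$.
A \emph{block} $b$ is a nonempty set consisting of the elements of $\cT_0$ whose barycenters lie in one half-open cube.
Let $V^b$ be the set of its sites, and let $V_*$ be the set of sites that belong to more than one block.
A site of $V_*$ lies within distance $O(h)$ of the boundary of a cube.
By averaging over translations, we can therefore choose the grid so that $|V_*| \lesssim n/r$.
Since $\Omega$ is connected, either there is only one block or every block meets $V_*$.
Each site belongs to $O(1)$ elements, so that
\begin{equation}\label{Blocks}
\sum_b k_b \lesssim \frac{n}{r}, \qquad \text{where } k_b = \frac{4|V^b|}{r} + |V^b \cap V_*| + 1.
\end{equation}
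We put $m = \max\{ r, \max_b |V^b| \}$.
Then $m \lesssim r^d$ and $1 + \ln m \lesssim L$.

Two elementary facts will be used.
For nonzero vectors in any normed space,
\begin{equation}\label{Normalize}
\left| \frac{\eta}{|\eta|} - \frac{\eta'}{|\eta'|} \right| \leq \frac{2 |\eta - \eta'|}{\max\{ |\eta|, |\eta'| \}} .
\end{equation}
If a random variable $Y \geq 0$ satisfies $\Prob(Y \leq \epsilon) \lesssim \epsilon^2$ for all $\epsilon > 0$, then integrating its distribution function gives
\begin{equation}\label{LogMoment}
\Ex \left[ Y^{-2} \bm{1}_{\{Y \geq \epsilon_0\}} \right] \lesssim 1 + \ln \frac{1}{\epsilon_0} \qquad \text{for } 0 < \epsilon_0 \leq 1.
\end{equation}

First, we show that the overlap of a partition of unity can be reduced from four to two at a logarithmic cost.
This is a discrete form of the averaging over projection centers used by Hardt and Lin~\cite{HL:1987}.

\begin{lemma}\label{Lem:Retract}
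Let $\cZ \subset \cT_0$, and let $p \colon V \setminus V_\partial \to \Sigma_4$ take values outside $\Sigma_2$ at no more than $m$ sites.
There is a map $\tilde{p} \colon V \setminus V_\partial \to \Sigma_2$ such that $\tilde{p}(x) = p(x)$ whenever $p(x) \in \Sigma_2$, $V_i(\tilde{p}) \subset V_i(p)$ for all $i$, and
\begin{equation*}
\sum_{K \in \cZ} W_K(\tilde{p}) \lesssim L \sum_{K \in \cZ} W_K(p).
\end{equation*}
\end{lemma}
\begin{proof}
Let the numbers $a_i$ be independent and uniformly distributed in $[1,2]$.
For $s \in \Sigma_4$, let $\tau(s)$ be the third largest of the numbers $a_i s_i$, and put
\begin{equation*}
\eta_i(s) = \left( s_i - \tau(s)/a_i \right)_+ .
\end{equation*}
Then $\eta(s)$ has at most two nonzero entries, and $\eta(s) = s$ for $s \in \Sigma_2$.
Since $|\tau(s) - \tau(s')| \leq 2|s - s'|$, we have $|\eta(s) - \eta(s')| \leq 9|s - s'|$.

Suppose that $|\eta(s)| \leq \epsilon \leq 1/32$.
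Then the three largest $a_i s_i$ lie within $2\epsilon$ of each other.
The largest is at least $1/4$, so the three corresponding $s_i$ are at least $3/32$.
There are at most four such triples of labels.
For each triple, conditioning on one $a_i$ shows that this event has probability $O(\epsilon^2)$.
Hence $\Prob(|\eta(s)| \leq \epsilon) \lesssim \epsilon^2$ for all $\epsilon > 0$.

For a suitable $\epsilon_0 \simeq m^{-1/2}$, the event that $|\eta(p(x))| \geq \epsilon_0$ for all $x \notin V_\partial$ thus has probability at least $1/2$.
We condition on this event and set $\tilde{p} = \eta(p)/|\eta(p)|$.
By~\eqref{Normalize} and~\eqref{LogMoment},
\begin{equation*}
\Ex |\tilde{p}(x) - \tilde{p}(y)|^2 \lesssim L |p(x) - p(y)|^2
\end{equation*}
for $x, y \notin V_\partial$.
If $x$ or $y$ lies in $V_\partial$, the distance is unchanged.
It remains to sum over $\cZ$ and choose a realization.
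\end{proof}

The next lemma turns the minimality of $f$ into weighted inequalities.
It is the only place where we compare a minimizer with competitors.
For $u \geq 0$, we write $\umin_K = \min_{K \cap V} u$.

\begin{lemma}\label{Lem:Compare}
Let $f$ be a minimizer and let $u \colon V \to [0,\infty)$.
\begin{itemize}
\item[(i)] If $u$ is positive at no more than $m$ sites, then for every admissible $g$,
\begin{equation*}
\sum_{K} W_K(f) \| u \|_K^2 \lesssim \sum_{K} W_K(g) \umin_K^2 + L^2 E(u).
\end{equation*}
\item[(ii)] Let $\cK_i = \{ K : i \in I_K(f) \}$. If $u$ is positive at no more than half of the sites of $V_i(f)$, then
\begin{equation*}
\sum_{K \in \cK_i} W_K(f) \| u \|_K^2 \lesssim L^4 \sum_{K \in \cK_i} \rho_K [u]_K^2 .
\end{equation*}
\end{itemize}
\end{lemma}
\begin{proof}
In case~(i), we rename the labels of $g$ so that $f$ uses none of them, and we put
\begin{equation*}
\cK = \cT_0, \qquad R_K = W_K(f) - 9 W_K(g).
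\end{equation*}
In case~(ii), we obtain $g$ from $f$ by renaming $i$ as an unused label $i'$.
Then $W_K(g) = W_K(f)$, and we put
\begin{equation*}
\cK = \cK_i, \qquad R_K = \frac{\ln 2}{L} W_K(f).
\end{equation*}
Fix $0 < \delta \leq 1$.
For $t > 0$, define
\begin{gather*}
\chi^t = \min \left\{ 1, \frac{(u-t)_+}{\delta t} \right\}, \qquad p^t = (1 - \chi^t) f + \chi^t g, \\
\cZ_t = \left\{ K \in \cK : \frac{\umin_K}{1+\delta} < t < \| u \|_K \right\}.
\end{gather*}
The map $p^t$ takes values in $\Sigma_4$.
It differs from $f$ only where $u > 0$ and $g \neq f$, hence at no more than $m$ sites.
Let $f^t$ be the map that Lemma~\ref{Lem:Retract} provides for $p^t$ and $\cZ_t$.
Then $f^t$ is admissible, and no label of $f$ has a larger support in $f^t$ than in $f$.
In case~(ii), we also have $|V_{i'}(f^t)| \leq |V_i(f)|/2$.

We compare $J(f^t)$ with $J(f)$ term by term.
If $K \notin \cK$ or $\| u \|_K \leq t$, then $f^t = f$ on $K$ and the term does not increase.
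If $K \in \cK$ and $\umin_K \geq (1+\delta)t$, then $f^t = g$ on $K$ and the old term minus the new one is at least $R_K$.
The remaining elements form $\cZ_t$, and there the new term is at most $9 W_K(f^t)$.
Since $J(f) \leq J(f^t)$, it follows that
\begin{equation}\label{Compare1}
\begin{split}
\sum_{K \in \cK,\ \umin_K \geq (1+\delta)t} R_K
&\lesssim L \sum_{K \in \cZ_t} W_K(p^t) \\
&\lesssim L \sum_{K \in \cZ_t} \left( W_K(f) + W_K(g) + \rho_K [\chi^t]_K^2 \right).
\end{split}
\end{equation}

We integrate~\eqref{Compare1} against $2t\,dt$.
As $\| u \|_K \leq \umin_K + [u]_K$, we have for $K \in \cK$
\begin{equation*}
\int_0^\infty \bm{1}_{\{K \in \cZ_t\}} \, 2t\,dt
= \| u \|_K^2 - \frac{\umin_K^2}{(1+\delta)^2}
\leq 3 \delta \umin_K^2 + \frac{2}{\delta} [u]_K^2 .
\end{equation*}
Moreover, $\chi^t(x) = \int_0^{u(x)} (\delta t)^{-1} \bm{1}_{\{t < s < (1+\delta)t\}} \,ds$.
For each $s$, the integrand has squared norm $2\delta^{-2} \ln(1+\delta) \leq 2/\delta$ in $L^2(2t\,dt)$.
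Minkowski's inequality gives
\begin{equation*}
\int_0^\infty [\chi^t]_K^2 \, 2t\,dt \leq \frac{2}{\delta} [u]_K^2 .
\end{equation*}
Using $W_K(f), W_K(g) \leq 24\rho_K$, we arrive at
\begin{equation*}
\sum_{K \in \cK} R_K \umin_K^2
\lesssim L \delta \sum_{K \in \cK} \left( W_K(f) + W_K(g) \right) \umin_K^2 + \frac{L}{\delta} \sum_{K \in \cK} \rho_K [u]_K^2 .
\end{equation*}
Take $\delta = c/L$ in case~(i) and $\delta = c/L^2$ in case~(ii), with a small constant $c$.
The terms on the right that contain $W_K(f)$ are then absorbed into the left-hand side.
This proves both assertions with $\umin_K$ in place of $\| u \|_K$.
Finally, $W_K(f) \| u \|_K^2 \leq 2 W_K(f) \umin_K^2 + 48 \rho_K [u]_K^2$.
\end{proof}

To apply Lemma~\ref{Lem:Compare}(i), we need a good competitor $g$.
We build it from many functions of low energy by a Gaussian rounding, as in the proofs of higher-order Cheeger inequalities~\cite{LOT:2014,LRTV:2012}.
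The Poisson process below is of the type introduced in~\cite{BR:1977}.

\begin{lemma}\label{Lem:Round}
Let $\xi_x \in \R^k$, $x \in U$, be Euclidean unit vectors, where $|U| \leq m$.
There is a random map $g \colon U \to \Sigma_2$ such that $|\xi_x - \xi_y| \leq 1$ whenever $g(x)$ and $g(y)$ have a common nonzero entry, and
\begin{equation*}
\Ex |g(x) - g(y)|^2 \lesssim L^2 |\xi_x - \xi_y|^2 \quad \forall x, y \in U.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\beta^2 = 8 \ln(8m^2) \lesssim L$.
Let $\{(G_i, t_i)\}$ be a Poisson process on $\R^k \times \R$ with intensity $\mathcal{N}(0,I) \otimes e^{-t}\,dt$, and define the scores
\begin{equation*}
s_i(x) = t_i + \beta\, G_i \cdot \xi_x - \beta^2/2 .
\end{equation*}
For fixed $x$, a change of variables shows that $\{(G_i, s_i(x))\}$ is a Poisson process with intensity $\mathcal{N}(\beta\xi_x, I) \otimes e^{-s}\,ds$.
This has two consequences.
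First, the numbers $e^{-s_i(x)}$ form a Poisson process $T_1 < T_2 < \cdots$ of unit rate.
Second, the vectors $G_i$, listed in order of decreasing score, are independent with law $\mathcal{N}(\beta\xi_x, I)$ and are independent of the ordered scores.

Let $\tau(x)$ be the third largest score at $x$, and put
\begin{equation*}
\eta_i(x) = (s_i(x) - \tau(x))_+, \qquad g(x) = \eta(x)/|\eta(x)| .
\end{equation*}
Then $|\eta(x)| = \ln(T_3/T_1) + \ln(T_3/T_2)$ has the law of a sum of two independent standard exponential variables.
Hence $\Prob(|\eta(x)| \leq \epsilon) \leq \epsilon^2/2$.

Fix $x$ and $y$, and let $\sigma = \beta |\xi_x - \xi_y|$.
For each of the three labels with the largest scores at $x$, the difference $s_i(x) - s_i(y) = \beta\, G_i \cdot (\xi_x - \xi_y)$ has law $\mathcal{N}(\sigma^2/2, \sigma^2)$.
Let $\Delta_{xy}$ be the largest absolute value of these three differences.
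It is independent of $|\eta(x)|$, and $\Ex \Delta_{xy}^2 \leq 4\sigma^2$ if $\sigma \leq 1$.
Since $\tau(y) \geq \tau(x) - \Delta_{xy}$ and $\tau(x) \geq \tau(y) - \Delta_{yx}$, we have $|\eta(x) - \eta(y)| \leq 8 \max\{\Delta_{xy}, \Delta_{yx}\}$.
By~\eqref{Normalize},
\begin{equation}\label{Round1}
|g(x) - g(y)| \leq 16 \left( \frac{\Delta_{xy}}{|\eta(x)|} + \frac{\Delta_{yx}}{|\eta(y)|} \right).
\end{equation}

A label common to $g(x)$ and $g(y)$ is among the top two at both points, and it satisfies $s_i(x) \leq s_i(y)$ or $s_i(y) \leq s_i(x)$.
By the Gaussian tail bound, such a label exists with probability at most $4e^{-\sigma^2/8}$.
This is at most $1/(2m^2)$ when $|\xi_x - \xi_y| > 1$.
Therefore, with probability at least $1/2$, no such distant pair has a common label and $|\eta(x)| \geq (2m)^{-1/2}$ for all $x \in U$.
We condition on this event.
For $\sigma \leq 1$, \eqref{LogMoment} and~\eqref{Round1} give $\Ex |g(x) - g(y)|^2 \lesssim L\sigma^2$.
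For $\sigma > 1$, the same bound follows from $|g(x) - g(y)| \leq 2$.
\end{proof}

We can now count the functions whose energy is small compared with the weight $W_K(f)$.
For a block $b$, put
\begin{equation*}
E^b(u) = \sum_{K \in b} \rho_K [u]_K^2, \qquad \mu^b_x = \sum_{K \in b,\ K \ni x} W_K(f).
\end{equation*}
We use the following theorem of Forster~\cite[Theorem~4.1]{Forster:2002}.
Let $X \subset \R^k$ be a finite set with $|X| \geq k$ in which any $k$ vectors are linearly independent.
Then there is an invertible matrix $A$ such that $\sum_{x \in X} |Ax|^{-2} (Ax)(Ax)^T = (|X|/k) I$.

\begin{lemma}\label{Lem:Count}
There is $\Lambda \simeq L^2$ with the following property.
For every minimizer $f$ and every block $b$, the quadratic form
\begin{equation*}
\Lambda E^b(u) - \sum_{x \in V^b} \mu^b_x u(x)^2
\end{equation*}
has at most $k_b$ negative eigenvalues on the space of functions on $V^b$ that are constant on $V^b \cap V_\partial$.
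\end{lemma}
\begin{proof}
Let $U = V^b \setminus (V_* \cup V_\partial)$.
The functions supported in $U$ form a subspace of codimension at most $|V^b \cap V_*| + 1$, and every element that meets $U$ belongs to $b$.
If the assertion fails, the form is negative definite on a space of such functions of dimension $k > 4|U|/r$.
Let the components of $\Phi \colon U \to \R^k$ form a basis of this space, and extend $\Phi$ by zero.

Negative definiteness persists under small perturbations.
We may thus assume that the vectors $\Phi(x)$, $x \in U$, are distinct and that any $k$ of them are linearly independent.
By Forster's theorem, after a change of basis the unit vectors $\xi_x = \Phi(x)/|\Phi(x)|$ satisfy $\sum_{y \in U} \xi_y \xi_y^T = (|U|/k) I$.
As $|\xi_x - \xi_y| \leq 1$ means $\xi_x \cdot \xi_y \geq 1/2$, we get
\begin{equation*}
\left| \{ y \in U : |\xi_x - \xi_y| \leq 1 \} \right| \leq 4|U|/k < r \quad \forall x \in U.
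\end{equation*}
Hence the map $g$ of Lemma~\ref{Lem:Round} becomes admissible when each site outside $U \cup V_\partial$ receives a new label of its own.

We apply Lemma~\ref{Lem:Compare}(i) to $u = |\Phi|$, for which $E(u) \leq E(\Phi)$.
If $K$ has a site outside $U$, then $\umin_K = 0$.
Otherwise, the inequality $|\Phi(x)| |\Phi(y)| |\xi_x - \xi_y|^2 \leq |\Phi(x) - \Phi(y)|^2$ gives $\umin_K^2 \, \Ex W_K(g) \lesssim L^2 \rho_K [\Phi]_K^2$.
Taking expectations, we obtain
\begin{equation*}
\sum_{x} \mu^b_x |\Phi(x)|^2 \leq 4 \sum_K W_K(f) \| u \|_K^2 \leq C L^2 E^b(\Phi),
\end{equation*}
where $C$ does not depend on $\Lambda$.
For $\Lambda = C L^2$, this contradicts the fact that the form is negative on each component of $\Phi$.
\end{proof}

Lemma~\ref{Lem:Count} will give the bound $L^2$.
For a sparse coarse basis, we also need to replace eigenvectors by a few constants.
We call $\sum_{\{x,y\}} w_{xy} (u_x - u_y)^2$ a \emph{Laplacian form} if all $w_{xy} \geq 0$.
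Minimizing a Laplacian form over some of its variables yields a Laplacian form in the others.
This follows by induction from the identity
\begin{equation*}
\Big( \sum_x w_x \Big) \min_{t} \sum_x w_x (u_x - t)^2 = \sum_{\{x,y\}} w_x w_y (u_x - u_y)^2 .
\end{equation*}
The proof of the next lemma adapts the decomposition of a graph into well-connected clusters; cf.~\cite{KVV:2004}.

\begin{lemma}\label{Lem:Aggregate}
Let $\cE_0$ be a Laplacian form on a set $X$ with $|X| \leq m$, and let $\| u \|_\mu^2 = \sum_x \mu_x u_x^2$, where $\mu \geq 0$ and $\mu \neq 0$.
Suppose that $\cE_0(u) - \| u \|_\mu^2$ has at most $k$ negative eigenvalues.
Then there are $q \leq \min\{k,m\}$ and probability vectors $p_x \in \R^q$, $x \in X$, such that
\begin{equation*}
\min_{\gamma \in \R^q} \sum_{x \in X} \mu_x \sum_{\alpha=1}^q p_{x\alpha} (u_x - \gamma_\alpha)^2 \lesssim L^2 \cE_0(u) \quad \forall u.
\end{equation*}
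\end{lemma}
\begin{proof}
Consider the Laplacian form
\begin{equation}\label{Resolvent}
\cE(u) = \min_{u'} \left( \| u - u' \|_\mu^2 + \cE_0(u') \right) = \sum_{\{x,y\}} w_{xy} (u_x - u_y)^2 .
\end{equation}
The choices $u' = u$ and $u' = 0$ show that $\cE \leq \cE_0$ and $\sum_{y \neq x} w_{xy} \leq \mu_x$.
In particular, $\cE$ involves only the points of $X_+ = \{ x : \mu_x > 0 \}$, and $p_x$ may be arbitrary outside $X_+$.
Let $w(A,A')$ be the total weight between disjoint sets $A$ and $A'$, and let $w(\partial A) = w(A, X_+ \setminus A)$.
Put $\ell = 1 + \ln m$.
We call a nonempty set $A \subset X_+$ \emph{isolated} if
\begin{equation*}
w(\partial A) \leq \vartheta(|A|) \mu(A), \qquad \vartheta(s) = \frac{1}{10} - \frac{\ln s}{20\ell} .
\end{equation*}
Note that $1/20 < \vartheta(|A|) \leq 1/10$ and that $X_+$ is isolated.
Choose a maximal family $A_1, \dots, A_q$ of disjoint isolated sets, each of which has no isolated proper subset.

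If $u \neq 0$ is a linear combination of their indicator functions, then $\cE(u) \leq \| u \|_\mu^2/5$.
The minimizer $u'$ in~\eqref{Resolvent} can be chosen to depend linearly on $u$, and it satisfies
\begin{equation*}
\cE_0(u') \leq \tfrac{1}{5} \| u \|_\mu^2 < (1 - 5^{-1/2})^2 \| u \|_\mu^2 \leq \| u' \|_\mu^2 .
\end{equation*}
Hence $q \leq k$.

Let $A = A_\alpha$, and let $B \subset A$ satisfy $0 < |B| \leq |A|/2$.
Neither $B$ nor $A \setminus B$ is isolated, so that
\begin{equation*}
\begin{split}
2 w(B, A \setminus B) &= w(\partial B) + w(\partial(A \setminus B)) - w(\partial A) \\
&\geq \left( \vartheta(|B|) - \vartheta(|A|) \right) \mu(B) \geq \frac{\ln 2}{20\ell} \mu(B).
\end{split}
\end{equation*}
Given any $u$, let $\gamma_\alpha$ be a median of $u$ on $A$ for the counting measure, and let $v = (u - \gamma_\alpha)_\pm$.
We apply the last inequality to the sets $\{ x \in A : v_x^2 > t \}$ and integrate over $t > 0$.
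This gives
\begin{equation*}
\begin{split}
\sum_{x \in A} \mu_x v_x^2 &\lesssim \ell \sum_{\{x,y\} \subset A} w_{xy} |v_x^2 - v_y^2| \\
&\leq \ell \Big( \sum_{\{x,y\} \subset A} w_{xy} (u_x - u_y)^2 \Big)^{1/2} \Big( 2 \sum_{x \in A} \mu_x v_x^2 \Big)^{1/2},
\end{split}
\end{equation*}
and consequently
\begin{equation}\label{Cores}
\sum_{\alpha} \sum_{x \in A_\alpha} \mu_x (u_x - \gamma_\alpha)^2 \lesssim \ell^2 \cE(u).
\end{equation}
For $x \in A_\alpha$, we let $p_x$ be the $\alpha$th unit vector.

It remains to treat $X_0 = X_+ \setminus \bigcup_\alpha A_\alpha$.
By maximality, $X_0$ has no isolated subset, so $w(\partial B) \geq \mu(B)/20$ for all $B \subset X_0$.
The max-flow min-cut theorem provides flows $0 \leq j_{xy} \leq w_{xy}$, for $x \in X_0$ and $y \in X_+$, such that
\begin{equation*}
o_x - \sum_{y \in X_0} j_{yx} = \frac{\mu_x}{20} \quad \forall x \in X_0, \qquad \text{where } o_x = \sum_{y} j_{xy} .
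\end{equation*}
Then $\mu_x/20 \leq o_x \leq \mu_x$ and $\sum_{y \in X_0} j_{yx} \leq \theta o_x$ with $\theta = 19/20$.
Let $(Y_t)$ be the Markov chain that moves from $x \in X_0$ to $y$ with probability $j_{xy}/o_x$ and stops on leaving $X_0$.
Start it from the measure $o$.
By induction, its mass at $x \in X_0$ at time $t$ is at most $\theta^t o_x$.
Thus the chain stops almost surely, and the mass moving from $x$ to $y$ at time $t$ is at most $\theta^t w_{xy}$.
It follows that the mass stopped at a point $y$ is at most $20\mu_y$.
By Minkowski's inequality, it also follows that
\begin{equation*}
\sum_{x \in X_0} o_x \, \Ex_x (u_{Y_0} - u_{Y_\infty})^2 \leq 2 \Big( \sum_{t \geq 0} \theta^{t/2} \Big)^2 \cE(u).
\end{equation*}
With $p_{x\alpha} = \Prob_x(Y_\infty \in A_\alpha)$, these two facts and~\eqref{Cores} give the assertion.
\end{proof}

Combining these lemmas, we obtain Poincar\'{e}-type inequalities for an arbitrary coefficient.
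They take over the role of the coarse interpolation and of~\cite[Lemma~2]{LPP:2020}.

\begin{proposition}\label{Prop:Poincare}
There are an admissible map $f$ with $O(n/r)$ labels and a set of $O(n/r)$ linear functionals such that the following statements hold for every $u \colon V \to \R$ vanishing on $V_\partial$.
\begin{itemize}
\item[(a)] If the functionals vanish at $u$, then $\sum_K W_K(f) \| u \|_K^2 \lesssim L^2 E(u)$.
\item[(b)] There are constants $c_i$ such that $\sum_K W_K(f) \sum_{i \in I_K(f)} \| u - c_i \|_K^2 \lesssim L^5 E(u)$.
\end{itemize}
\end{proposition}
\begin{proof}
We start from a minimizer $f$, which may have too many labels.
Each label whose support avoids $V_*$ is split into one label for each block.
This changes no $W_K(f)$ and increases no $\omega_K(f)$, so $f$ remains a minimizer.
For this $f$, assertion~(a) follows from Lemma~\ref{Lem:Count} and~\eqref{Blocks} by summing over the blocks.

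We will divide the labels into $O(n/r)$ groups, independently of $u$, so that~(b) holds with $c_i$ depending only on the group of $i$.
This suffices for the following reason.
As long as a group contains two labels with supports of size at most $r/2$, we merge them by adding the two coordinates of $f$.
Merging preserves admissibility and increases no $W_K(f)$, so it preserves~(a) and~(b).
At the end, each group has at most one label with support of size at most $r/2$, and there are at most $4|V|/r$ other labels.

Let $\bar{c}_i$ be a median of $u$ on $V_i(f)$.
Lemma~\ref{Lem:Compare}(ii), applied to $(u - \bar{c}_i)_\pm$, gives
\begin{equation}\label{LabelPoincare}
\sum_{K \in \cK_i} W_K(f) \| u - \bar{c}_i \|_K^2 \lesssim L^4 \sum_{K \in \cK_i} \rho_K [u]_K^2 .
\end{equation}
Put $\nu_i(x) = \sum_{K \in \cK_i,\, K \ni x} W_K(f)$ and $M_i = \sum_x \nu_i(x)$.
Since $|I_K(f)| \leq 8$, it is enough by~\eqref{LabelPoincare} to achieve
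\begin{equation}\label{GroupGoal}
\sum_i M_i (\bar{c}_i - c_i)^2 \lesssim L^5 E(u).
\end{equation}
The labels with $M_i = 0$ form one group.
Each other label whose support meets $V_*$ forms a group by itself, with $c_i = \bar{c}_i$.
There are at most $2|V_*|$ of these.
Every remaining label satisfies $\cK_i \subset b$ for exactly one block $b$.
Fix a block that has such labels, and let $i$ range over them.

We collapse $V^b \cap V_\partial$ to one point and apply Lemma~\ref{Lem:Aggregate} to $\Lambda E^b$ and $\mu^b$.
By Lemma~\ref{Lem:Count}, we obtain $q \leq \min\{k_b, m\}$, vectors $p_x$, and, for each $u$, a minimizing vector $\gamma \in \R^q$.
Define the probability vectors $p_i = M_i^{-1} \sum_x \nu_i(x) p_x$.
Using~\eqref{LabelPoincare} and $\sum_i \nu_i \leq 8\mu^b$, we get
\begin{equation}\label{Soft}
\begin{split}
\sum_{i,\alpha} M_i p_{i\alpha} (\bar{c}_i - \gamma_\alpha)^2
&\leq 2 \sum_{i,x} \nu_i(x) \Big( (\bar{c}_i - u(x))^2 + \sum_\alpha p_{x\alpha} (u(x) - \gamma_\alpha)^2 \Big) \\
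&\lesssim L^4 E^b(u).
\end{split}
\end{equation}
Let $e_\alpha$ be the unit vectors of $\R^q$, and set
\begin{equation*}
\zeta_{i\alpha} = M_i^{1/2} (e_\alpha - p_i), \qquad Q = \sum_{i,\alpha} p_{i\alpha} \zeta_{i\alpha} \zeta_{i\alpha}^T .
\end{equation*}
The left-hand side of~\eqref{Soft} equals $\sum_i M_i (\bar{c}_i - p_i \cdot \gamma)^2 + \gamma^T Q \gamma$.

We round the vectors $p_i$ in the manner of spectral sparsification~\cite{SS:2011}.
Draw the indices $\alpha(i)$ independently with laws $p_i$, and let $y_i = (Q^+)^{1/2} \zeta_{i\alpha(i)}$, where $Q^+$ is the pseudoinverse.
Then $\sum_i \Ex\, y_i y_i^T \leq I$.
We call $i$ \emph{exceptional} if $|y_i| > 1$.
Taking the trace, we see that the expected number of exceptional labels is at most $q$.
The matrix Chernoff bound~\cite[Theorem~1.1]{Tropp:2012} shows that independent symmetric $q \times q$ matrices with $0 \leq Y_i \leq I$ and $\sum_i \Ex Y_i \leq I$ satisfy
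\begin{equation*}
\Prob \Big( \lambda_{\max} \Big( \sum_i Y_i \Big) \geq t \Big) \leq q (e/t)^t \qquad \text{for } t \geq e.
\end{equation*}
We apply it to $Y_i = \bm{1}_{\{|y_i| \leq 1\}} y_i y_i^T$ with $t = 8 + \ln q$, for which the right-hand side is at most $e^{-8}$.
Since $\zeta_{i\alpha(i)}$ lies in the range of $Q$, there is a realization with at most $2q$ exceptional labels for which
\begin{equation}\label{Hard}
\sum_{i \text{ not exceptional}} M_i (\gamma_{\alpha(i)} - p_i \cdot \gamma)^2 \lesssim L \, \gamma^T Q \gamma \quad \forall \gamma \in \R^q .
\end{equation}
Each exceptional label forms a group by itself, with $c_i = \bar{c}_i$.
The other labels are grouped by the value of $\alpha(i)$, with $c_i = \gamma_{\alpha(i)}$.
The block then has at most $3k_b$ groups.
By~\eqref{Soft} and~\eqref{Hard}, it contributes $O(L^5 E^b(u))$ to~\eqref{GroupGoal}.
Summing over the blocks and using~\eqref{Blocks}, we finish the proof.
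\end{proof}

From now on, $f$ is the map of Proposition~\ref{Prop:Poincare}.
For $x \in V \setminus V_\partial$, choose a label $j(x)$ with $f_{j(x)}(x) \geq 1/2$.
Divide $V_\partial$ into $O(n/r)$ sets of at most $r$ sites, and let $j(x)$ be a new label on each of them.
The subdomains are the nonempty sets among
\begin{equation}\label{Subdomains}
\Omega_j = \bigcup \{ T \in \cT_h : j(\pi(T)) = j \}.
\end{equation}
Each site equals $\pi(T)$ for $O(1)$ elements $T$.
Hence each subdomain has $O(r)$ elements, and $N \simeq n/r$.

Two properties connect the sites with the finite element space.
By~\eqref{Resolve}, for all $T \in \cT_h$ and $K \in \cT_0$,
\begin{equation}\label{Star}
\pi(T) \in K \quad \text{whenever a node of } T \text{ lies in } K.
\end{equation}
For each node $z$ of $\cT_h$, we fix an element $T \ni z$ and put $x(z) = \pi(T)$.
Then $z \in K$ implies $x(z) \in K$, and $z \in \partial\Omega$ implies $x(z) \in V_\partial$.
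Next, let $\osc_K v$ and $\max_K |v|$ be taken over the nodes of $\cT_h$ in $K$.
Since $K$ contains $O(1)$ elements of $\cT_h$, scaling gives
\begin{equation}\label{Osc}
a(v,v) \simeq \sum_{K \in \cT_0} \rho_K (\osc_K v)^2 \simeq \sum_{K \in \cT_0} \rho_K \sum_{\{z,z'\} \subset K} (v(z) - v(z'))^2 .
\end{equation}
The following lemma explains why at most two labels were allowed at a site.

\begin{lemma}\label{Lem:Cutoff}
For the partition~\eqref{Subdomains} and any $v \in X_h$ with $v|_\Gamma = \bv$, we have
\begin{equation*}
\bv^T S \bv \lesssim \bv^T D \bv \lesssim a(v,v) + \sum_{K \in \cT_0} W_K(f) \max_K |v|^2 .
\end{equation*}
\end{lemma}
\begin{proof}
The last expression in~\eqref{Osc} is a Laplacian form.
We minimize it over the values at the nodes outside $\Gamma \cup \partial\Omega$ and set the boundary values to zero.
This gives
\begin{equation*}
\bv^T S \bv \simeq \hat{S}(\bv) = \sum_{\{z,z'\} \subset \Gamma} s_{zz'} (v(z) - v(z'))^2 + \sum_{z \in \Gamma} s_z v(z)^2
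\end{equation*}
with nonnegative coefficients.
Using $(v(z) - v(z'))^2 \leq 2v(z)^2 + 2v(z')^2$ for nodes in different classes, we get $\hat{S}(\bv) \leq 2 \sum_{\cC} \hat{S}(\bv_{\cC})$.
This proves the first inequality.

For the second, we construct a cutoff function $\theta_{\cC}$ on the nodes for each class $\cC$.
On $\Gamma$, it is the indicator function of $\cC$.
At all other nodes, we set
\begin{equation}\label{Theta}
\theta_{\cC}(z) = \begin{cases}
\min\{ 1, 4f_j(x(z)), 4f_k(x(z)) \} & \text{if } \cC \text{ is shared by exactly } \Omega_j \text{ and } \Omega_k, \\
0 & \text{if } \cC \text{ is shared by more subdomains.}
\end{cases}
\end{equation}
As $f$ has at most two nonzero entries at each site, at most one $\theta_{\cC}$ is nonzero at each node.
Thus only $O(1)$ of them are nonzero on a given $K$.

We call $K$ \emph{flat} if it has no site in $V_\partial$ and $[f]_K < 1/4$.
Let $K$ be flat and let $z \in \Gamma \cap K$.
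If $z \in \Omega_j$, then $f_j \geq 1/2$ at a site of $K$ by~\eqref{Star}, and so $f_j > 1/4$ at all sites of $K$.
Hence $z$ belongs to exactly two subdomains, and their labels are the two labels of $f(x(z))$.
It follows that~\eqref{Theta} also holds at $z$, for every class.
Therefore $\osc_K \theta_{\cC} \leq 4 [f]_K$ on flat elements.

If $K$ is not flat, then either $\rho_K \leq 16 W_K(f)$, or $K$ has a site in $V_\partial$ and $\max_K |v| \leq \osc_K v$.
Since $\osc_K(\theta_{\cC} v) \leq \osc_K v + (\osc_K \theta_{\cC}) \max_K |v|$, we obtain in all cases
\begin{equation*}
\sum_{\cC} \rho_K \left( \osc_K (\theta_{\cC} v) \right)^2 \lesssim \rho_K (\osc_K v)^2 + W_K(f) \max_K |v|^2 .
\end{equation*}
The function in $X_h$ with nodal values $\theta_{\cC} v$ is an extension of $\bv_{\cC}$.
Summing over $K$ and using~\eqref{Osc}, we get the second inequality.
\end{proof}

We are now ready to prove the main result.

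\begin{theorem}\label{Thm:Main}
Let $d = 2,3$, let $\cT_0$ and $\cT_h$ be quasi-uniform meshes as above satisfying~\eqref{Resolve}, and let $2 \leq r \leq n$.
For every positive coefficient $\rho$ that is piecewise constant on $\cT_0$, there is a partition of $\cT_h$ into $N \simeq n/r$ subdomains, not necessarily connected and each with $O(r)$ elements, that has the following properties.
\begin{itemize}
\item[(a)] There is a coarse space $Z$, spanned by $O(N)$ eigenvectors of $D^{-1} S$, such that
\begin{equation*}
\kappa(M_Z^{-1} S) \lesssim (1 + \ln r)^2 .
\end{equation*}
\item[(b)] There is a coarse space $Z$, spanned by $O(N)$ vectors that have $O(r)$ nonzero entries each and of which at most two are nonzero at any node, such that
\begin{equation*}
\kappa(M_Z^{-1} S) \lesssim (1 + \ln r)^5 .
\end{equation*}
\end{itemize}
All constants are independent of $\rho$, $n$, and $r$.
\end{theorem}
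\begin{proof}
We use the partition~\eqref{Subdomains}.
By Lemma~\ref{Lem:Cutoff}, $\lambda_{\max}(M_Z^{-1} S) \lesssim 1$ for every $Z$, so only the smallest eigenvalue needs to be estimated.
Given $\bv \in \R^\Gamma$, let $v \in X_h$ be its discrete harmonic extension, and let $u = v|_V$.
Then $u$ depends linearly on $\bv$ and vanishes on $V_\partial$.
By~\eqref{Osc}, $E(u) \lesssim a(v,v) = \bv^T S \bv$.

Since $\max_K |v| \leq \| u \|_K + \osc_K v$ and $W_K(f) \leq 24\rho_K$, Lemma~\ref{Lem:Cutoff} and Proposition~\ref{Prop:Poincare}(a) give
\begin{equation}\label{Main1}
\bv^T D \bv \lesssim L^2 \, \bv^T S \bv
\end{equation}
on a subspace of codimension $O(N)$.
By the min-max principle, all but $O(N)$ eigenvalues of $D^{-1} S$ are $\gtrsim L^{-2}$.
Let $Z$ be spanned by the eigenvectors of the remaining eigenvalues.
Passing from $D^{-1} S$ to $M_Z^{-1} S$ adds one to these eigenvalues and leaves the others unchanged.
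This proves~(a).

For~(b), define $\phi_j \in X_h$ by the nodal values $\phi_j(z) = f_j(x(z))$, and let $Z$ be spanned by the vectors $\phi_j|_\Gamma$.
They have the stated sparsity.
Let $v_0 = \sum_j c_j \phi_j$ with the constants of Proposition~\ref{Prop:Poincare}(b), and let $\bv_0 = v_0|_\Gamma$.
In each $K$, choose a site $x_K$, taking it in $V_\partial$ if possible.
Either $u(x_K) = 0$, or $\sum_j f_j = 1$ at all sites of $K$.
In both cases,
\begin{equation*}
v_0(z) - u(x_K) = \sum_{j \in I_K(f)} (c_j - u(x_K)) f_j(x(z)) \quad \text{for all nodes } z \in K.
\end{equation*}
With $\epsilon_K^2 = \sum_{j \in I_K(f)} \| u - c_j \|_K^2$, it follows that
\begin{equation*}
\osc_K v_0 \leq [f]_K \, \epsilon_K, \qquad \max_K |v - v_0| \leq \osc_K v + \epsilon_K .
\end{equation*}
Using~\eqref{Osc} and applying Lemma~\ref{Lem:Cutoff} to $v - v_0$, we conclude that
\begin{equation}\label{Main2}
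\begin{split}
\bv_0^T S \bv_0 + (\bv - \bv_0)^T D (\bv - \bv_0)
&\lesssim a(v,v) + \sum_K W_K(f) \epsilon_K^2 \\
&\lesssim L^5 \, \bv^T S \bv .
\end{split}
\end{equation}
By~\eqref{Additive}, $\lambda_{\min}(M_Z^{-1} S) \gtrsim L^{-5}$.
\end{proof}

Note that~\eqref{Main1} is a strengthened Cauchy--Schwarz inequality for the interface classes:
\begin{equation*}
\sum_{\cC \neq \cC'} \bv_{\cC}^T S \bv_{\cC'} \geq - \gamma \sum_{\cC} \bv_{\cC}^T S \bv_{\cC}, \qquad 1 - \gamma \gtrsim (1 + \ln r)^{-2}.
\end{equation*}
It has the same form as the inequality that was disproved in~\cite{LPP:2020} for a different splitting.
Here it holds for every coefficient, after $O(1)$ linear conditions per subdomain are imposed.

Theorem~\ref{Thm:Main} is an existence result.
We have not given an efficient way to minimize~\eqref{Functional}, and we bound the number of interface nodes of a subdomain only by $O(r)$.
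The exponent in~(a) matches~\eqref{Classical}, but we have not proved that it is optimal among all partitions.
We make no claim about preconditioners based on local Neumann problems, such as BDDC.

Finally, we return to dual substructuring, the subject of~\cite{LP:2017,LPP:2020}.
Let $d = 2$ and let $\Omega$ be simply connected.
Since our subdomains may have many components, we match tangential derivatives across the interface instead of nodal values.
Then no corner constraints are needed.
For a vector field $\bm{q}$ that is constant on each $T \in \cT_h$ and for an edge $e$ of $\cT_h$, put
\begin{equation*}
(B\bm{q})_e = \sum_{T \supset e} \int_e \bm{q}|_T \cdot \bm{t}_T \,ds,
\end{equation*}
where $\bm{t}_T$ is the counterclockwise unit tangent of $\partial T$.
The kernel of $B$ is $\nabla X_h$.

Now let $\Gamma$ be the set of edges shared by two subdomains, divided into classes according to this pair of subdomains.
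Let $Y$ be the space of fields with $(B\bm{q})_e = 0$ for all $e \notin \Gamma$.
It is a product of spaces on the individual subdomains.
On a subdomain whose interior is simply connected, its members are gradients of $\mathbb{P}_1$ functions.
Let $A$ be the matrix of $\int_\Omega \rho |\bm{q}|^2 \,dx$ on $Y$, and let $B_\Gamma$ consist of the rows of $B$ in $\Gamma$.
Enforcing $B_\Gamma \bm{q} = 0$ by Lagrange multipliers $\lambda \in \R^\Gamma$ leads to the dual operator
\begin{equation*}
F = B_\Gamma A^{-1} B_\Gamma^T .
\end{equation*}
We denote its block diagonal part by $D_F$.
In place of~\eqref{Resolve}, we assume that
\begin{equation}\label{ResolveDual}
\text{no element of } \cT_h \text{ has sides on two different edges of } \cT_0 .
\end{equation}
The barycentric subdivision satisfies this condition as well.

\begin{proposition}\label{Prop:Dual}
Let $\Omega \subset \R^2$ be simply connected, let the quasi-uniform meshes $\cT_0$ and $\cT_h$ satisfy~\eqref{ResolveDual}, and let $2 \leq r \leq n$.
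For every positive $\rho$ that is piecewise constant on $\cT_0$, there is a partition into $N \simeq n/r$ possibly disconnected subdomains with $O(r)$ elements each such that $\lambda^T F \lambda \lesssim \lambda^T D_F \lambda$ for all $\lambda$, and
\begin{equation*}
\lambda^T D_F \lambda \lesssim (1 + \ln r)^2 \lambda^T F \lambda
\end{equation*}
on a subspace of codimension $O(N)$.
Moreover, there is a space $Z$, spanned by $O(N)$ vectors with the sparsity stated in Theorem~\ref{Thm:Main}(b), such that
\begin{equation*}
\min_{\lambda_0 \in Z} (\lambda - \lambda_0)^T D_F (\lambda - \lambda_0) \lesssim (1 + \ln r)^5 \lambda^T F \lambda \quad \forall \lambda .
\end{equation*}
\end{proposition}
\begin{proof}
Let $\psi$ be a Crouzeix--Raviart function on $\cT_h$, without boundary conditions, with values $\psi_e$ at the edge midpoints.
Let $\nabla_h^\perp = (-\partial_2, \partial_1)$ act elementwise.
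Green's formula on each triangle gives $\sum_e \psi_e (B\bm{q})_e = \int_\Omega \bm{q} \cdot \nabla_h^\perp \psi \,dx$.
We use the values $\psi_e$, $e \notin \Gamma$, as Lagrange multipliers for the constraints that define $Y$.
Then
\begin{equation*}
\begin{split}
\lambda^T F \lambda
&= \max_{\bm{q} \in Y} \left( 2 \lambda^T B_\Gamma \bm{q} - \int_\Omega \rho |\bm{q}|^2 \,dx \right) \\
&= \min_{\psi|_\Gamma = \lambda} \max_{\bm{q}} \int_\Omega \left( 2 \bm{q} \cdot \nabla_h^\perp \psi - \rho |\bm{q}|^2 \right) dx
= \min_{\psi|_\Gamma = \lambda} \int_\Omega \rho^{-1} |\nabla_h \psi|^2 \,dx .
\end{split}
\end{equation*}
Thus $F$ is the Schur complement of the Crouzeix--Raviart discretization with the coefficient $\rho^{-1}$.

We take the edge midpoints of $\cT_0$ as sites and those of $\cT_h$ as nodes, with $V_\partial = \varnothing$ and $\rho_K = (\rho|_K)^{-1}$.
Each $K$ contains three sites, each site lies in at most two elements, and any two elements are joined by a chain of elements sharing sites.
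Hence~\eqref{Blocks}, Lemmas~\ref{Lem:Retract}--\ref{Lem:Aggregate}, and Proposition~\ref{Prop:Poincare} hold with the same proofs.

Let $T \in \cT_h$ be contained in $K' \in \cT_0$.
If $T$ has a side on an edge of $K'$, let $\pi(T)$ be the midpoint of that edge, which is unique by~\eqref{ResolveDual}.
Otherwise, let $\pi(T)$ be any site of $K'$.
If a node of $T$ lies in some $K \neq K'$, then the corresponding side of $T$ lies on the common edge of $K$ and $K'$.
This proves~\eqref{Star}.
The equivalence~\eqref{Osc} holds for the Crouzeix--Raviart energy by scaling.
Hence Lemma~\ref{Lem:Cutoff} holds for $F$ and $D_F$.

For a site $x$, let $u(x)$ be the value of $\psi$ at a fixed node on the edge of $\cT_0$ with midpoint $x$.
This node lies in every $K$ that contains $x$.
With this definition of $u$, the proofs of~\eqref{Main1} and~\eqref{Main2} apply without change and give the remaining assertions.
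\end{proof}

\begin{thebibliography}{99}

\bibitem{BMN:2019}
S.~Badia, A.~F. Mart\'{\i}n, and H.~Nguyen, \emph{Physics-based balancing domain decomposition by constraints for multi-material problems}, J. Sci. Comput., 79 (2019), pp.~718--747.

\bibitem{BPS:1986}
J.~H. Bramble, J.~E. Pasciak, and A.~H. Schatz, \emph{The construction of preconditioners for elliptic problems by substructuring.~I}, Math. Comp., 47 (1986), pp.~103--134.

\bibitem{BR:1977}
B.~M. Brown and S.~I. Resnick, \emph{Extreme values of independent stochastic processes}, J. Appl. Probab., 14 (1977), pp.~732--739.

\bibitem{DSW:1994}
M.~Dryja, B.~F. Smith, and O.~B. Widlund, \emph{Schwarz analysis of iterative substructuring algorithms for elliptic problems in three dimensions}, SIAM J. Numer. Anal., 31 (1994), pp.~1662--1694.

\bibitem{Forster:2002}
J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci., 65 (2002), pp.~612--625.

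\bibitem{GE:2010}
J.~Galvis and Y.~Efendiev, \emph{Domain decomposition preconditioners for multiscale flows in high contrast media: reduced dimension coarse spaces}, Multiscale Model. Simul., 8 (2010), pp.~1621--1644.

\bibitem{HL:1987}
R.~Hardt and F.-H. Lin, \emph{Mappings minimizing the $L^p$ norm of the gradient}, Comm. Pure Appl. Math., 40 (1987), pp.~555--588.

\bibitem{KVV:2004}
R.~Kannan, S.~Vempala, and A.~Vetta, \emph{On clusterings: good, bad and spectral}, J. ACM, 51 (2004), pp.~497--515.

\bibitem{KS:2024}
M.~Karpukhin and D.~Stern, \emph{Existence of harmonic maps and eigenvalue optimization in higher dimensions}, Invent. Math., 236 (2024), pp.~713--778.

\bibitem{KWD:2002}
A.~Klawonn, O.~B. Widlund, and M.~Dryja, \emph{Dual-primal FETI methods for three-dimensional elliptic problems with heterogeneous coefficients}, SIAM J. Numer. Anal., 40 (2002), pp.~159--179.

\bibitem{LP:2017}
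C.-O. Lee and E.-H. Park, \emph{A dual iterative substructuring method with a small penalty parameter}, J. Korean Math. Soc., 54 (2017), pp.~461--477.

\bibitem{LPP:2020}
C.-O. Lee, E.-H. Park, and J.~Park, \emph{Correction to: A dual iterative substructuring method with a small penalty parameter}, arXiv:2009.08725, 2020.

\bibitem{LOT:2014}
J.~R. Lee, S.~Oveis~Gharan, and L.~Trevisan, \emph{Multiway spectral partitioning and higher-order Cheeger inequalities}, J. ACM, 61 (2014), Art.~37.

\bibitem{LMWX:2026}
Q.~Liang, C.~Ma, Z.~Wu, and X.~Xu, \emph{A Dirichlet--Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients}, arXiv:2612.22366, 2026.

\bibitem{LRTV:2012}
A.~Louis, P.~Raghavendra, P.~Tetali, and S.~Vempala, \emph{Many sparse cuts via higher eigenvalues}, in Proc. 44th ACM Symposium on Theory of Computing, 2012, pp.~1131--1140.

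\bibitem{MS:2007}
J.~Mandel and B.~Soused\'{\i}k, \emph{Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods}, Comput. Methods Appl. Mech. Engrg., 196 (2007), pp.~1389--1399.

\bibitem{MT:2001}
J.~Mandel and R.~Tezaur, \emph{On the convergence of a dual-primal substructuring method}, Numer. Math., 88 (2001), pp.~543--558.

\bibitem{Park:2025}
J.~Park, \emph{Variational estimates for Schur complements of symmetric saddle point problems}, arXiv:2509.11434, 2025.

\bibitem{PS:2013}
C.~Pechstein and R.~Scheichl, \emph{Weighted Poincar\'{e} inequalities}, IMA J. Numer. Anal., 33 (2013), pp.~652--686.

\bibitem{SS:2011}
D.~A. Spielman and N.~Srivastava, \emph{Graph sparsification by effective resistances}, SIAM J. Comput., 40 (2011), pp.~1913--1926.

\bibitem{ST:2014}
D.~A. Spielman and S.-H. Teng, \emph{Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~835--885.

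\bibitem{SDHNPS:2014}
N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl, \emph{Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014), pp.~741--770.

\bibitem{TW:2005}
A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods---Algorithms and Theory}, Springer, Berlin, 2005.

\bibitem{Tropp:2012}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{VSS:2014}
E.~Vecharynski, Y.~Saad, and M.~Sosonkina, \emph{Graph partitioning using matrix values for preconditioning symmetric positive definite systems}, SIAM J. Sci. Comput., 36 (2014), pp.~A63--A87.

\bibitem{WCS:2000}
W.~L. Wan, T.~F. Chan, and B.~Smith, \emph{An energy-minimizing interpolation for robust multigrid methods}, SIAM J. Sci. Comput., 21 (2000), pp.~1632--1649.

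\end{thebibliography}

\end{document}
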